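# Intersection Bounds with Tied and Degenerate Minimizers: a Multiplicity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies inference on the average of the minimum of a family of regression functions. Existing oracle properties need a finite index set or a regular minimizer. I prove one for index sets that are finite unions of polytopes, when the regression function is analytic in the index. Minimizers may be tied, flat to any order, or non-isolated, each with positive probability. The estimator replaces the first stage by the most degenerate function in its error band and averages the signal over that function's minimizers. The associated margin is positive at every analytic function and reduces to the usual gap on a finite index set. Under a linear margin condition, a first-stage rate of $o(N^{-1/4}(\log N)^{-1/2})$ suffices, and the logarithm cannot be removed. Under the same condition, the plug-in classifier can require rates arbitrarily close to $N^{-1/2}$. The result extends to saddle values with non-unique primal and dual solutions.

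## 1 Introduction

Many sharp bounds in program evaluation are obtained by minimizing at each covariate value and then averaging:

$$\psi_0=\mathbb E\min_{t\in T}s_0(t,X),\qquad s_0(t,x)=\mathbb E[g_t(W)\mid X=x]. \tag{1.1}$$

Semenova (2023) estimates $\psi_0$ by evaluating the signal $g_t(W)$ at the minimizer of a cross-fitted regression. Her Theorem 3.1 shows that this estimator is as good as an oracle that knows the true minimizer. It needs a worst-case first-stage rate of $o(N^{-1/4})$, a unique minimizer, and a margin condition on the gap between the best and second-best values.

On an interval, that gap is zero for every nonconstant continuous function. The revised paper (Semenova (2024)) accordingly notes that the condition restricts $T$ to be finite. Ties have been handled when $T$ is finite. The present paper treats a continuum of indices, with no restriction on the shape of the minima.

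A small example shows both the obstacle and the remedy. Let the true objective be $t^4$ on $[-1,1]$, and let the first stage return $t^4+\varepsilon t$. Its minimizer loses $(\varepsilon/4)^{4/3}$, so the error is not of second order. The cause is that the triple root of the derivative has split into three complex roots, each of size $\varepsilon^{1/3}$. Their average, however, is a linear function of the coefficients of a monic quartic. Any monic quartic within $O(\varepsilon)$ of the truth whose derivative still has a triple root therefore has its minimizer within $O(\varepsilon)$ of zero. This suggests moving the first stage to the most degenerate nearby function before minimizing it.

The first contribution is to show that this rule works for every analytic objective, in any dimension. I define a margin $\rho(s)$ that is always positive, and prove that a small first-stage error $e$ costs at most $18e^2/\rho(s)$. The constant does not depend on the dimension, the number of minimizers or their flatness. This gives an oracle property and a Gaussian limit (Theorem 3.1).

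The second contribution is sharpness. Under a linear margin condition, the plug-in classifier can have bias of order $\varepsilon^{1+\delta}$ for arbitrarily small $\delta>0$. The proposed estimator has bias $O(\varepsilon^2\log(1/\varepsilon))$, and no estimator improves on this in the worst case (Theorem 3.4). The third contribution is the same oracle property for saddle values, including linear programs whose constraint matrix depends on covariates (Theorem 4.1).

**Bounds and optimal values.** For finite $T$, related oracle properties are proved by Luedtke and van der Laan (2016), Levis et al. (2025) and Khandamiryan and Semenova (2026). Luedtke and van der Laan (2016) and Shi et al. (2020) allow ties by refitting the classifier many times. The closest result is that of Whitehouse et al. (2026), who allow ties among finitely many indices by softmax smoothing. For known signals and finite $T$, Theorem 3.1 gives their influence function and their mean-square rate exponent.

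For infinite index sets, Ji et al. (2023) obtain one-sided validity from weak duality, and sharpness under further conditions. Semenova et al. (2026) treat a strictly convex problem with a scalar index. The classical second-order bounds for perturbed minimizers rest on quadratic growth (Bonnans and Shapiro (2000)), which $t^4$ violates. I know of no earlier oracle property near the $N^{-1/4}$ rate that allows arbitrary flat minimizers.

**Multiple roots and analytic geometry.** Several ideas are borrowed from outside statistics. Kahan (1972) observed that multiple roots are stable under perturbations that preserve multiplicity. Zeng (2005, 2009) regularizes root-finding by passing to the nearest most degenerate polynomial within a tolerance, and Definition 3 adapts that principle. The differential argument in Lemma 2.1 adapts the desingularization method of Wilkie (1996). Selecting the first compatible member of a list of closed sets is as in Dembo and Peres (1994). The lower bound uses the structure-agnostic framework of Balakrishnan et al. (2023). The margin, the second-order bound for all analytic objectives, and the resulting inference theory are, to my knowledge, new.

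Section 2 defines the margin and the estimator. Section 3 states the main result and shows that it is sharp. Section 4 treats saddle values. Appendix A contains the proofs.

## 2 Set-Up

The data $W_1,\dots,W_N$ are i.i.d., and $X$ is a component of $W$. The signal $g_t(W)$ is known and jointly measurable. Conditional expectations refer to a fixed regular conditional distribution. The index set $T\subset\mathbb R^k$ is a finite union of compact convex polytopes. A point counts as a polytope, so $T$ may be finite.

**Notation and Definitions.** Let $\Omega\subset\mathbb C^k$ be a bounded open set containing $T$, and write $\|h\|=\sup_\Omega|h|$. Consider bounded holomorphic functions on $\Omega$ that are real at real points. Let $\mathcal H$ be a closed separable real linear space of such functions, possibly of infinite dimension, and let $s_*$ be a known such function. The model is

$$s_x:=s_0(\cdot,x)\in\mathcal S:=s_*+\mathcal H .$$

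Only measurability is required of $x\mapsto s_x$. Write $T_0(s)=\arg\min_T s$. For a probability measure $\pi$ on $T$, write $\pi\phi=\int\phi\,d\pi$.

### 2.1 Motivating Examples

**Example 2.1. Finite index sets.** Let $\Omega$ be a union of disjoint balls around the points of $T$, and let $\mathcal S=\mathcal H$ consist of the locally constant real functions. Then $\|h\|=\max_T|h|$, and analyticity is no restriction. This covers Fréchet–Hoeffding bounds and linear programs with a known constraint matrix.

**Example 2.2. Makarov (1981) bounds.** Let an outcome $S\in[0,1]$ have analytic conditional distribution functions $F_1$ and $F_0$ in two treatment arms. Assume unconfoundedness and known propensity scores $\mu_1,\mu_0$ bounded away from zero. Take

$$g_t(W)=\Big(\frac{D}{\mu_1(X)}-\frac{1-D}{\mu_0(X)}\Big)1\{S\le t\},\qquad s_x(t)=F_1(t\mid x)-F_0(t\mid x).$$

Then $1+\psi_0$ is the Makarov upper bound on $\Pr(S(1)\le S(0))$. Both endpoints are minimizers when $F_1\ge F_0$. Every $t$ is a minimizer when treatment leaves the conditional distribution unchanged.

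**Example 2.3. Polynomial objectives.** Let $g_t(W)=s_*(t)+\mathbf S'p(t)$, where $s_*$ and the entries of $p$ are polynomials and $\mathbf S$ is observed. No convexity is assumed.

### 2.2 Multiplicity and margin

Let $\mathcal A$ be the finite set of complex affine hulls of the faces of the polytopes. For $A\in\mathcal A$ and $z\in A\cap\Omega$, let $m_A(s,z)$ be the multiplicity of $z$ as a zero of the gradient of $s|_A$, also called the Milnor number. It is $0$ at a non-critical point, $1$ at a nondegenerate critical point, and $\infty$ at a non-isolated one. In one variable it is the order of the zero of the derivative. If $A$ is a single point, that point is critical with multiplicity one.

Call $(A,t)$ a *binding pair* of $s$ if $t\in T_0(s)\cap A$ and $m_A(s,t)\ge1$. Define

$$m(s,t)=\sum_{A\ni t}m_A(s,t),\qquad m(s)=\sum_{t\in T_0(s)}m(s,t).$$

A minimizer lies in the relative interior of some face and is critical on that face, so $m(s)\ge1$.

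**Definition 1 (Weights and margin, finite multiplicity).** Suppose $m(s)<\infty$. Let $\pi_s$ put mass $m(s,t)/m(s)$ on each $t\in T_0(s)$. Call $r\in(0,1]$ *admissible* if there are relatively open sets $U_A\subset A$, possibly empty and with compact closures in $\Omega$, such that:

- (a) every critical point of $s|_A$ in $U_A$ belongs to $T_0(s)$;
- (b) if $h\in\mathcal H+i\mathcal H$ and $\|h\|<r$, then $(s+h)|_A$ has no critical point on the relative boundary of $U_A$;
- (c) if $h\in\mathcal H$ and $\|h\|<r$, then every binding pair $(A,t)$ of $s+h$ has $t\in U_A$.

The *margin* $\rho(s)$ is the supremum of the admissible $r$.

Thus the margin measures how large a perturbation must be before the minimizers can no longer be separated from the other critical points. In Example 2.1 it equals $\min\{1,\gamma(s)/2\}$, where $\gamma(s)$ is the gap between the smallest and the next smallest value. Ties and flatness do not make it zero.

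Functions with $m(s)=\infty$ are handled by the following lemma.

**Lemma 2.1 (Lipschitz selections).** *There are closed sets $E_1,E_2,\ldots\subset\mathcal S$ covering $\{s:m(s)=\infty\}$, constants $L_j\ge1$, and maps $\tau_j:E_j\to T$ with $\tau_j(s)\in T_0(s)$, such that*

$$|\phi(\tau_j(s'))-\phi(\tau_j(s))|\le L_j\|\phi\|\,\|s'-s\|$$

*for all $s,s'\in E_j$ and all bounded holomorphic $\phi$ on $\Omega$.*

**Definition 2 (Weights and margin, infinite multiplicity).** Fix any list as in Lemma 2.1. If $m(s)=\infty$, let $j=j(s)$ be the first index with $s\in E_j$. Let $\pi_s$ be the point mass at $\tau_j(s)$, and let

$$\rho(s)=\min\{1/L_j,\ \operatorname{dist}(s,E_1\cup\dots\cup E_{j-1})\}.$$

Only this case depends on a choice. When $T$ is an interval and $\Omega$ is connected, it consists of the constant functions. One may then take $E_1$ to be the constants and $\tau_1$ an endpoint, which gives $\rho=1$.

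Say that $s'$ is *more degenerate* than $s$ if $m(s')>m(s)$, or if both are infinite and $j(s')<j(s)$. If neither is more degenerate, they are in the same *class*. There are countably many classes.

### 2.3 Envelope property and the estimator

**Lemma 2.2 (Envelope property).** *Every $s\in\mathcal S$ has $\rho(s)>0$, and $\rho$ is 1-Lipschitz on each class. Let $s'\in\mathcal S$ satisfy $\|s'-s\|<\rho(s)$. Then $s'$ is not more degenerate than $s$. If it is in the same class, then for every bounded holomorphic $\phi$ on $\Omega$,*

$$|\pi_{s'}\phi-\pi_s\phi|\le \frac{2\|\phi\|\,\|s'-s\|}{\rho(s)}, \tag{2.1}$$

*and*

$$0\le \pi_{s'}s-\min_Ts\le\frac{2\|s'-s\|^2}{\rho(s)}. \tag{2.2}$$

Split the sample into a fixed number $K\ge2$ of equal folds. For each fold, let $x\mapsto\widehat s_x\in\mathcal S$ be a first stage fitted on the other folds. Define the moment function

$$g(W,s)=\int g_t(W)\,\pi_s(dt).$$

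**Definition 3 (Multiplicity estimator).** Fix a radius $\lambda>0$.

1. Find the most degenerate class that meets the band $\{s\in\mathcal S:\|s-\widehat s_x\|<\lambda\}$.
2. Choose $\widetilde s_x$ in this class and in the band, at distance from $\widehat s_x$ at most twice the infimum of such distances. If no most degenerate class exists, set $\widetilde s_x=\widehat s_x$.
3. Report

$$\widehat\psi=\frac1N\sum_{i=1}^Ng(W_i,\widetilde s_{X_i}),\qquad \widehat V_\psi=\frac1N\sum_{i=1}^Ng(W_i,\widetilde s_{X_i})^2-\widehat\psi^{\,2}.$$

If the infimum in step 2 is zero, Lemma 2.2 shows that $\widehat s_x$ itself is in the selected class. That lemma also shows that the classes, $\rho$ and $s\mapsto\pi_s$ are Borel. A measurable choice of $\widetilde s_x$ is obtained by searching over $\widehat s_x$ and countable dense subsets of the classes.

The signal is evaluated only at real points of $T$. In Example 2.1, the estimator averages $g_t(W)$ over the indices whose fitted value is within $2\lambda$ of the smallest. I make no claim about the cost of step 1 for general $T$.

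## 3 Main Result

### 3.1 Assumptions

Write $e(x)=\|\widehat s_x-s_x\|$.

**Assumption 3.1 (First-stage rate).** *For a positive sequence $\varepsilon_N\to0$, with probability tending to one and in every fold, either (i) $\sup_xe(x)\le\varepsilon_N$, or (ii) $\int e^2\,dP_X\le\varepsilon_N^2$.*

Suppose that $\mathcal H$ has finite dimension and that its members are determined by their values on $T$. Then $\|\cdot\|$ is equivalent to the supremum over $T$, and (i) is the usual worst-case rate. Now suppose instead that $T$ is an interval and that $s_x,\widehat s_x$ are uniformly bounded on a fixed complex neighborhood. For every $\delta>0$, the two-constants theorem gives $\|h\|\le C(\sup_T|h|)^{1-\delta}$ for $h=\widehat s_x-s_x$ and a thin enough $\Omega$. The change of norm then costs an arbitrarily small power.

**Assumption 3.2 (Margin).** *For some $\alpha>0$ and $\bar B_f<\infty$, $\Pr(\rho(s_X)\le u)\le\bar B_fu^\alpha$ for all $u>0$.*

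By Lemma 2.2, this probability tends to zero with $u$ under every distribution. The assumption restricts only its speed. Lemma 3.2 gives primitive conditions.

**Assumption 3.3 (Signal).** *$\sup_{t,x}\mathbb E[g_t^2(W)\mid X=x]\le\bar B$, and $t\mapsto g_t(W)$ is continuous in mean square given $X=x$, for every $x$.*

Define

$$\omega_\alpha(\varepsilon)=\begin{cases}\varepsilon^{1+\alpha},&\alpha<1,\\ \varepsilon^2\log(1/\varepsilon),&\alpha=1,\\ \varepsilon^2,&\alpha>1.\end{cases}$$

**Theorem 3.1 (Asymptotic theory for $\psi_0$).** *Suppose Assumptions 3.1–3.3 hold.*

- *In case (i), take $\lambda=2\varepsilon_N$ and $r_N=\omega_\alpha(\varepsilon_N)$. If $T$ is finite, take $r_N=\varepsilon_N^{1+\alpha}$ instead.*
- *In case (ii), take $\lambda=\varepsilon_N^{2/(2+\alpha)}$ and $r_N=\lambda^{1+\alpha}$.*

*Then*

$$\widehat\psi=\frac1N\sum_{i=1}^Ng(W_i,s_{X_i})+O_P(r_N)+o_P(N^{-1/2}), \tag{3.1}$$

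*and $\widehat V_\psi\to_PV_\psi:=\operatorname{Var}g(W,s_X)$. In particular, if $r_N=o(N^{-1/2})$, then*

$$\sqrt N(\widehat\psi-\psi_0)\Rightarrow N(0,V_\psi).$$

*The bound $\widehat\psi-\psi_0=O_P(N^{-1/2}+r_N)$ holds with constants that depend only on $\alpha,\bar B_f,\bar B$ and $K$.*

For $\alpha=1$, the worst-case requirement is $\varepsilon_N=o(N^{-1/4}(\log N)^{-1/2})$, or $o(N^{-1/4})$ when $T$ is finite. The mean-square requirement is $o(N^{-3/8})$, as in Whitehouse et al. (2026) for finite $T$. The sequence $\varepsilon_N$ need only be an upper bound. For example, $\varepsilon_N=N^{-1/4}/\log N$ serves for every first stage with worst-case rate $N^{-r}$, $r>1/4$.

When the minimizer is unique, however flat, $V_\psi$ is the oracle variance of Semenova (2023). The Gaussian limit is for a fixed distribution. I do not claim regularity at ties, where it is generally impossible (Hirano and Porter (2012)).

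**Remark 3.1 (When no band is needed).** Suppose $m(s_X)=1$ almost surely. By Lemma 2.2, $\widehat s_x$ is then in the class of $s_x$ whenever $e(x)<\rho(s_x)$. The proof of case (i) therefore applies to $\widetilde s_x=\widehat s_x$. For finite $T$ and $\alpha=1$, this is Theorem 3.1 of Semenova (2023).

### 3.2 Primitive conditions for the margin

Extend the gap to general $T$ by letting $\gamma(s)$ be the infimum of $s(t)-\min_Ts$ over those $t\in T\setminus T_0(s)$ that are critical on some $A\in\mathcal A$. The infimum of the empty set is infinite.

**Lemma 3.2.** *Assumption 3.2 holds with $\alpha=1$ if the law of $s_X$ is a finite mixture of laws of the following types.*

1. *The law is carried by a compact subset of one class. Any point mass is of this type.*
2. *The law is carried by a compact set of functions whose minimizers all have $m(s,t)=1$, and $\Pr(\gamma(s_X)\le u)\le Cu$ for all $u>0$.*
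3. *The function $s_*$ is a polynomial, $\mathcal H$ is a finite-dimensional space of polynomials containing $t_1,\dots,t_k$, and the law has bounded support and a bounded density on $\mathcal S$.*

The estimator does not use the mixture components. Type 2 is the usual margin condition, imposed between competing stationary points. In Example 2.2 it can be mixed with a group that does not respond to treatment. Types 1 and 3 cover a bounded density with finitely many atoms at arbitrary, unknown polynomials.

### 3.3 Sharpness

In the next two results, $T=[-1,1]$ and $\Omega=\{|z|<2\}$.

**Proposition 3.3 (Failure of the plug-in classifier).** *For every integer $j\ge2$, there is a law satisfying Assumptions 3.2 (with $\alpha=1$) and 3.3 with the following property. For every $\varepsilon\in(0,1)$, some first stage with $\sup_xe(x)\le\varepsilon$ gives the plug-in estimator a bias of at least $\frac12(\varepsilon/4j)^{2j/(2j-1)}$.*

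The plug-in estimator thus needs $\varepsilon_N=o(N^{-1/2+1/(4j)})$, whereas the requirement in Theorem 3.1 does not depend on $j$. The first stage in the proof is nonrandom, so sequential or subsample averaging of the plug-in classifier has the same bias.

**Theorem 3.4 (Lower bound).** *Let $\mathcal S=\operatorname{span}\{t,t^2\}$ and $\alpha>0$. There are a nonrandom first stage and a constant $c>0$ with the following property. For every $N$, every $\varepsilon\in(0,1/2]$ and every estimator $\check\psi$, some law satisfies $\sup_xe(x)\le\varepsilon$, Assumptions 3.2–3.3 with $\bar B_f=2^\alpha$ and $\bar B=4$, and*

$$\Pr\big(|\check\psi-\psi_0|\ge c\,\omega_\alpha(\varepsilon)\big)\ge1/3 .$$

The term $\omega_\alpha(\varepsilon_N)$ in Theorem 3.1 is therefore unimprovable for every $\alpha$. In particular, on a continuum with $\alpha=1$, a rate of $o(N^{-1/4})$ does not by itself permit uniform root-$N$ estimation.

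**Remark 3.2 (Infinite differentiability is not enough).** Let $\Pi(\widehat s,\lambda)$ be any rule that returns a probability measure on $[0,1]$. Some fixed $C^\infty$ objective gives it a first-order loss.

To see this, take a smooth $\phi$ with $0\le\phi\le1$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Set $a_n=2^{-n^2}$ and $I_0=[0,1]$. Given $I_{n-1}$ and $\widehat s_n=-\sum_{i<n}a_i\phi_i$, choose a half of $I_{n-1}$ whose interior has mass at most $1/2$ under $\Pi(\widehat s_n,2a_n)$. Let $\phi_n$ be $\phi$ rescaled to that half, and let $I_n$ be the middle half of that half.

Then $s=-\sum_ia_i\phi_i$ is $C^\infty$, and $\sup|\widehat s_n-s|<2a_n$. Each fixed derivative of this error is at most $a_n^{1-o(1)}$. Yet $s\ge\min s+a_n$ outside the interior of the chosen half, so the rule loses at least $a_n/2$ for every $n$.

## 4 Extensions

### 4.1 Generic optimization problem

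Let $T$ and $\mathcal K$ be compact convex polytopes, and consider

$$\psi_0=\mathbb E\min_{t\in T}\max_{\kappa\in\mathcal K}s_0(t,\kappa,X),\qquad s_0(t,\kappa,x)=\mathbb E[g_{t,\kappa}(W)\mid X=x]. \tag{4.1}$$

Apply the set-up of Section 2 to $T\times\mathcal K$, with a product domain $\Omega=\Omega_1\times\Omega_2$. Let $\mathcal C\subset\mathcal S$ be the closed set of functions that are convex in $t$ and concave in $\kappa$ on $T\times\mathcal K$. Suppose that $s_x,\widehat s_x\in\mathcal C$.

Make three changes to the definitions. Let $T_0(s)$ be the set of saddle points. Restrict all real objectives, including $s+h$ in condition (c) and the members of the band, to $\mathcal C$. Let $g(W,s)$ integrate $g_{t,\kappa}(W)$ against the product of the two marginals of $\pi_s$.

**Theorem 4.1 (Asymptotic theory for saddle values).** *With these changes, Theorem 3.1 holds for (4.1). The margin is positive at every $s\in\mathcal C$.*

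For example, consider minimizing $q't$ over $t\in T$ subject to $A(x)t=b_0(x)$, where both $A(x)$ and $b_0(x)$ are regression functions. If an optimal multiplier can always be found in a known box $\mathcal K$, the value is the saddle value of $q't+\kappa'(A(x)t-b_0(x))$. Theorem 4.1 of Semenova (2023) needs separated primal and dual solutions. Here neither has to be unique or isolated.

## Appendix A. Proofs

I use two classical results.

**Fact 1** (Conservation of multiplicity; Griffiths and Harris (1978), Chapter 5; Aizenberg and Yuzhakov (1983)). Let $U\subset\mathbb C^n$ be bounded and open. Let $F(\zeta,z)\in\mathbb C^n$ be holomorphic for $\zeta$ in a disc and $z$ near $\overline U$, with no zero for $z\in\partial U$. Then $F(\zeta,\cdot)$ has finitely many zeros in $U$. For $\phi$ holomorphic near $\overline U$, the sum of $\phi$ over these zeros, counted with multiplicity, is holomorphic in $\zeta$. In particular, the total multiplicity is constant.

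**Fact 2** (Schottky's theorem). Let $f$ be holomorphic on the unit disc, omit two given values, and satisfy $|f(0)|\le M$. Then $|f|$ is bounded on $|\zeta|\le1/2$ by a constant that depends only on $M$ and the two values.

**Proof of Lemma 2.1.** Let $\mathcal R$ be the ring of formal polynomial expressions, with integer coefficients, in the coordinates $t_i$, the affine functions that define the polytopes, the function $s$, and all their partial derivatives. This ring is countable and closed under differentiation. Once $s$ is fixed, each element is an analytic function of $t$.

**Step 1.** Fix $s\in\mathcal S$, and let $t^0$ be its lexicographically first minimizer. I show that $t^0$ is a nonsingular zero of a system of $k$ elements of $\mathcal R$.

Let $I\subset\mathcal R$ consist of the elements that vanish at $t^0$. Choose $P_1,\dots,P_n\in I$ with linearly independent gradients at $t^0$, with $n$ maximal. Suppose $n<k$. Let $M$ be a small connected neighborhood of $t^0$ in their common real zero set. It is an analytic manifold of dimension $k-n$.

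For $J\subset\{1,\dots,k\}$ with $|J|=n+1$, define

$$D_JQ=\det\frac{\partial(P_1,\dots,P_n,Q)}{\partial t_J}.$$

Each $D_J$ maps $\mathcal R$ into itself. It is a vector field tangent to $M$, since $D_JP_i=0$. These fields span the tangent spaces of $M$: fix a nonzero $n\times n$ minor at $t^0$ and add one further coordinate at a time.

By maximality of $n$, $Q\in I$ implies $D_JQ\in I$. Hence all derivatives of $Q$ along $M$ vanish at $t^0$. Analyticity gives

$$Q=0\text{ on }M\quad\text{for every }Q\in I. \tag{A.1}$$

It follows that

$$\text{any }Q\in\mathcal R\text{ whose minimum over }M\text{ is attained at }t^0\text{ is constant on }M. \tag{A.2}$$

Indeed, every $D_JQ$ then belongs to $I$ and so vanishes on $M$.

Take a polytope of $T$ that contains $t^0$. Its constraints that are active at $t^0$ stay active on $M$ by (A.1). Its other constraints stay slack after $M$ is shrunk. Thus $M\subset T$. By (A.2), $s$ is constant on $M$, so $M\subset T_0(s)$. Now apply (A.2) successively to $t_1,\dots,t_k$, using the choice of $t^0$. This gives $M=\{t^0\}$, a contradiction. Hence $n=k$.

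**Step 2.** For $P\in\mathcal R^k$, let $Z_P$ be the set of pairs $(s,t)\in\mathcal S\times T$ at which $P$ vanishes and has a nonsingular Jacobian in $t$. By Cauchy's estimates, $P$ is continuously differentiable in $(s,t)$. By the implicit function theorem, each point of $Z_P$ has an open neighborhood $B\times V$ in which the zeros of $P$ form the graph of a map $\tau$ that is Lipschitz on $\overline B$. Since $Z_P$ is a separable metric space, countably many such neighborhoods cover it.

For each $P$ and each selected neighborhood, form the closed set

$$E=\{s\in\overline B:\tau(s)\in T_0(s)\}.$$

There are countably many of these sets, and they cover $\mathcal S$ by Step 1. Finally, $|\phi(t)-\phi(t')|\le C\|\phi\||t-t'|$ on $T$. This follows from Cauchy's estimates for nearby points and from boundedness for the rest. The required constants $L_j$ therefore exist. □

**Proof of Lemma 2.2.** **Step 1.** Suppose $m(s)=\infty$. Positivity holds because the $E_j$ are closed. The Lipschitz property, the statement about degeneracy and (2.1) follow directly from Definition 2 and Lemma 2.1.

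**Step 2.** Suppose $m(s)<\infty$. There are finitely many binding pairs, and each is an isolated critical point. Let $U_A$ be a union of small balls in $A$ around these points, with disjoint closures that contain no other critical point. Then (a) holds, and Cauchy's estimates give (b) for small $r$.

If (c) failed for all $r$, there would be $h_n\to0$ and binding pairs $(A,t_n)$ of $s+h_n$ with $A$ fixed and $t_n\notin U_A$. A limit point of $t_n$ would give a binding pair of $s$ outside $U_A$. This is impossible, so $\rho(s)>0$.

**Step 3.** Still assuming $m(s)<\infty$, let $h=s'-s\ne0$ and take an admissible $r>\|h\|$. For complex $\zeta$ with $|\zeta|<r/\|h\|$, define

$$\Phi_\phi(\zeta)=\sum_{A\in\mathcal A}\ \sum_{z\in U_A}m_A(s+\zeta h,z)\,\phi(z).$$

By (b) and Fact 1, $\Phi_\phi$ is holomorphic and $\Phi_1$ is constant. (Zero-dimensional $A$ contribute constants.) By (a) and (c), the pairs counted at $\zeta=0$ are exactly the binding pairs of $s$. Therefore

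$$\Phi_1\equiv m(s),\qquad \Phi_\phi(0)=m(s)\,\pi_s\phi,\qquad|\Phi_\phi|\le m(s)\|\phi\|.$$

By (c), every binding pair of $s'$ is counted at $\zeta=1$. Hence $m(s')\le m(s)$.

If $m(s')=m(s)$, the binding pairs of $s'$ exhaust the count, so $\Phi_\phi(1)=m(s)\,\pi_{s'}\phi$. The Schwarz lemma gives

$$|\Phi_\phi(1)-\Phi_\phi(0)|\le2m(s)\|\phi\|\,\|h\|/r .$$

Letting $r\uparrow\rho(s)$ proves (2.1). In this case (a) also holds for $s'$ with the same sets $U_A$, so $r-\|h\|$ is admissible for $s'$. Thus $\rho(s')\ge\rho(s)-\|s'-s\|$ within a class, an inequality that is trivial when $\|s'-s\|\ge\rho(s)$. This is the Lipschitz property.

**Step 4.** In either case $\pi_{s'}$ is carried by minimizers of $s'$, so $\pi_{s'}s'\le\pi_ss'$. With $h=s'-s$, this gives

$$0\le\pi_{s'}s-\min_Ts\le\pi_sh-\pi_{s'}h. \tag{A.3}$$

Applying (2.1) with $\phi=h$ proves (2.2). □

**Proof of Theorem 3.1.** **Step 1.** Fix $x$, and abbreviate $s=s_x$, $\widetilde s=\widetilde s_x$, $e=e(x)$ and $\rho=\rho(s_x)$. Let $\ell(x)=\pi_{\widetilde s}s-\min_Ts$. Inequality (A.3) holds for any two members of $\mathcal S$, so $|\ell(x)|\le2(e+\lambda)$.

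Suppose that $e<\lambda$ and $\rho\ge2\lambda$. The band contains $s$, and all its members are at distance less than $\rho$ from $s$. By Lemma 2.2, the class of $s$ is the most degenerate class that meets the band. Thus $\widetilde s$ is in the class of $s$, with $\|\widetilde s-s\|\le3e$ and $\|\widetilde s-s\|<2\lambda$. By (2.2), $|\ell(x)|\le18e^2/\rho$. Combining the cases,

$$|\ell(x)|\le4e\,1\{e\ge\lambda\}+4\lambda\,1\{\rho<2\lambda\}+\frac{18e^2}{\rho}1\{\rho\ge2\lambda\}. \tag{A.4}$$

If $T$ is finite, the last term can be dropped. In the case just considered, (a) and (c) then give $T_0(\widetilde s)\subset T_0(s)$.

**Step 2.** Fix a fold, condition on its training sample, and work on the event in Assumption 3.1. In case (i), the first term of (A.4) vanishes. The second has mean at most $C\varepsilon_N^{1+\alpha}$. Since $1/\rho=1+\int_\rho^1u^{-2}du$, the third has mean at most

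$$18\varepsilon_N^2\Big(1+\bar B_f\int_{4\varepsilon_N}^1u^{\alpha-2}du\Big)\le C\omega_\alpha(\varepsilon_N).$$

In case (ii), the mean of (A.4) is at most $13\varepsilon_N^2/\lambda+4\bar B_f\lambda(2\lambda)^\alpha$. In both cases,

$$\int|\ell|\,dP_X\le Cr_N, \tag{A.5}$$

where $C$ depends only on $\alpha$ and $\bar B_f$. Moreover, $P_X(e\ge\lambda)$ is zero in case (i) and at most $\lambda^\alpha$ in case (ii).

**Step 3.** Let $\Delta=g(W,\widetilde s_X)-g(W,s_X)$. I show that $\mathbb E\Delta^2\to0$. By Assumption 3.3, the kernel $K_x(t,t')=\mathbb E[g_tg_{t'}\mid X=x]$ is continuous, and

$$\mathbb E[(g(W,s')-g(W,s_x))^2\mid X=x]=\iint K_x\,d(\pi_{s'}-\pi_{s_x})^{\otimes2}\le4\bar B .$$

Let $\eta(x,\lambda)$ be the supremum of this quantity over $s'$ in the class of $s_x$ with $\|s'-s_x\|<2\lambda$. Polynomials are dense in $C(T)$, so (2.1) shows that $s'\mapsto\pi_{s'}$ is weakly continuous on each class. Hence the supremum may be taken over a countable set, and $\eta(x,\lambda)\to0$ for every $x$ as $\lambda\to0$. By Step 1,

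$$\mathbb E\Delta^2\le\mathbb E\eta(X,\lambda)+4\bar B\{P_X(e\ge\lambda)+\Pr(\rho(s_X)<2\lambda)\}.$$

The right side tends to zero by dominated convergence and Step 2.

**Step 4.** Given the training sample, the values of $\Delta$ in the fold are i.i.d. with mean $\int\ell\,dP_X$. Chebyshev's inequality, (A.5) and Step 3 show that their average is $O_P(r_N)+o_P(N^{-1/2})$. Summing over the folds gives (3.1). Since $\mathbb Eg(W,s_X)=\psi_0$ and $\mathbb Eg(W,s_X)^2\le\bar B$, the central limit theorem gives the Gaussian limit.

Markov's inequality gives $N^{-1}\sum_i\Delta_i^2\to_P0$, which implies $\widehat V_\psi\to_PV_\psi$. Finally, each fold average of $g(W,\widetilde s_X)$ has conditional variance at most $K\bar B/N$, and its conditional bias is bounded by (A.5). This proves the last statement. □

**Proof of Lemma 3.2.** It suffices to treat each type separately.

**Type 1.** By Lemma 2.2, $\rho$ is positive and continuous on the compact set, and hence bounded away from zero.

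**Type 2.** Fix $s^1$ in the compact set. Each minimizer gives one binding pair $(A,t)$. It lies in the relative interior of a face spanning $A$, and the Hessian along that face is positive definite. Choose the balls from Step 2 of the proof of Lemma 2.2 so small that their real parts lie in $T$ and these Hessians are positive definite on the real parts of their closures. Choose an admissible $r$ so small that the same holds for all real perturbations of norm less than $r$.

Let $\|s-s^1\|<r/2$. By Fact 1, each ball contains exactly one critical point of $s$. It is real by conjugation symmetry, and it minimizes $s$ on the real part of the ball by convexity. Keep the balls whose critical point belongs to $T_0(s)$. On the real parts of the others, $s\ge\min_Ts+\gamma(s)$.

The retained balls therefore satisfy (a)–(c) for $s$ with radius $\min\{r,\gamma(s)\}/2$. A finite cover of the compact set gives $\rho(s)\ge\min\{c,\gamma(s)/2\}$ for some $c>0$, which proves the claim.

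**Type 3.** Write $s_b$ for the function with coefficient vector $b\in\mathbb C^p$ in a basis of $\mathcal H$.

*Step 1.* Since $\mathcal H$ contains the linear functions, $\{(b,z):z\in A\text{ is critical for }s_b|_A\}$ is a smooth algebraic variety of dimension $p$. Hence, outside a proper algebraic subset of $\mathbb C^p$, the critical pairs $(A,z)$ are nondegenerate and form a finite unramified covering. Denote the local branches by $(A_i,z_i(b))$, and put $v_i(b)=s_b(z_i(b))$.

By nondegeneracy, varying the linear coefficients moves $z_i$ over an open subset of $A_i$. The derivative of $v_i$ with respect to those coefficients is $z_i$. Thus $v_i\equiv v_j$ forces $z_i\equiv z_j$ and $A_i=A_j$, that is, $i=j$. Fix two numbers that are not a coordinate of any point of $T$. No coordinate of $z_i$ is identically equal to either of them, because $A_i$ meets $T$.

Consequently, there is a nonzero polynomial $Q$ such that, wherever $Q(b)\ne0$, the covering property holds, the values $v_i$ are distinct, and all coordinates of the $z_i$ omit the two numbers.

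*Step 2.* Let $b$ be real, and suppose that $Q$ has no zero in the complex ball of radius $R\le1$ around $b$. The branches are single-valued on this ball. For real $b'$ in the ball, the continuous function $\min_Ts_{b'}$ equals exactly one $v_i(b')$. By connectedness the index is constant, say $i=1$. So $(A_1,z_1(b'))$ is the only binding pair of $s_{b'}$.

Apply Fact 2 and the Schwarz lemma on complex lines through $b$, noting that $z_1(b)\in T$. They give a constant $c\in(0,1/2)$, independent of $b$ and $R$, such that $z_1$ maps the closed ball $B$ of radius $cR$ into $\Omega$.

The compact set $z_1(B)$ is disjoint from $z_i(B)$ whenever $i\ne1$ and $A_i=A_1$. Indeed, suppose $z=z_1(b')=z_i(b'')$. Criticality of $z$ is an affine condition on the coefficients, so $z$ is critical along the whole segment from $b'$ to $b''$. Uniqueness of path lifting then gives $i=1$.

Let $U_{A_1}$ be a small neighborhood of $z_1(B)$, and let the other $U_A$ be empty. Conditions (a)–(c) hold, so $\rho(s_b)\ge c'R$ by equivalence of norms.

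*Step 3.* Let $P$ be a polynomial of degree at most $d$. On a line parallel to the $i$th axis, either $P$ vanishes identically, or $|\partial_iP|\le|P|/u$ at all points farther than $du$ from its complex roots. The inequality thus fails on a set of length at most $2d^2u$.

Apply this to $Q$ and all its derivatives, and use Fubini's theorem. Outside a set of probability at most $Cu$, we have $Q(b)\ne0$ and $|\partial^\beta Q(b)|\le u^{-|\beta|}|Q(b)|$ for all $\beta$. For complex $y$ with $\|y\|_1\le u/2$, Taylor's formula gives

$$|Q(b+y)-Q(b)|\le(\exp(1/2)-1)|Q(b)|<|Q(b)|.$$

Step 2 now gives $\rho(s_b)\ge c''u$ for $u\le1$, as required. □

**Proof of Proposition 3.3.** Let $\mathcal S=\{t^{2j}+bt:b\in\mathbb R\}$ and $g_t(W)=t^{2j}+Yt$, where $Y\in\{-1,1\}$ and $\mathbb E[Y\mid X]=X$. Let $X$ be zero with probability $1/2$ and uniform on $[-1,1]$ otherwise. Lemma 3.2 gives Assumption 3.2 with $\alpha=1$.

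Take $\widehat s_x=s_x+\varepsilon t/2$, so that $e(x)=\varepsilon$. At $x=0$, the plug-in minimizer solves $2jt^{2j-1}=-\varepsilon/2$ and loses $(\varepsilon/4j)^{2j/(2j-1)}$. The loss at every other $x$ is nonnegative. □

**Proof of Theorem 3.4.** **Step 1.** Let $X=(Z,V)$ be uniform on $(0,1]^2$, let $a=Z^{1/\alpha}$, and take

$$g_t(W)=at^2+Yt,\qquad Y\in\{-1,1\},\qquad\widehat s_x(t)=at^2 .$$

Write $b=\mathbb E[Y\mid X]$. Under $P_0$, let $b=0$. Divide $(0,1]$ into $3N^2$ equal intervals. For a sign function $\sigma$ that is constant on each interval, let $P_\sigma$ have $b=\sigma(V)\min\{a,\varepsilon\}/2$. Under all these laws, $e=2|b|\le\varepsilon$ and $|g_t|\le2$.

**Step 2.** I check the margin. The only root of the derivative $2az+b$ is the minimizer $-b/(2a)\in[-1/4,1/4]$. On $1/2\le|z|\le1$, the derivative has modulus at least $a/2$. If $\|h\|<a/2$, Cauchy's estimate shows that the derivative of $h$ has modulus less than $a/2$ there.

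Thus $s_x+h$ has no critical point on $|z|=1/2$. For real $h$, it decreases on $[-1,-1/2]$ and increases on $[1/2,1]$. Conditions (a)–(c) hold with $U_{\mathbb C}=\{|z|<1/2\}$ and empty sets at the endpoints. Hence $\rho\ge a/2$ and $\Pr(\rho\le u)\le(2u)^\alpha$.

**Step 3.** Under $P_0$, $\psi_0=0$. Under every $P_\sigma$,

$$-\psi_0=\mathbb E\frac{b^2}{4a}\ge\frac{\alpha\varepsilon^2}{16}\int_\varepsilon^1u^{\alpha-2}du\ge2c\,\omega_\alpha(\varepsilon),$$

where $c>0$ depends only on $\alpha$.

Draw the signs independently and uniformly. If the $V_i$ fall in distinct intervals, the $Y_i$ are independent fair signs given the covariates, just as under $P_0$. This event has probability at least $5/6$. The mixture of the $P_\sigma^N$ is therefore within total variation $1/6$ of $P_0^N$. Any test between the two has an error probability of at least $5/12$ under one of them. Applying this to the test that selects the value of $\psi_0$ nearer to $\check\psi$ proves the theorem. □

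**Proof of Theorem 4.1.** **Step 1.** Every $s\in\mathcal C$ has a saddle point. Each saddle point is critical on the face that contains it in its relative interior. Limits of saddle points of converging functions are saddle points of the limit. These are the only properties of $T_0(s)$ used in Step 2 of the proof of Lemma 2.1 and in Steps 1–3 of the proof of Lemma 2.2.

For Step 1 of the proof of Lemma 2.1, add the coordinates of the vertices to $\mathcal R$. By convexity and concavity, a point of $T\times\mathcal K$ is a saddle point if and only if

$$(v-t)'\nabla_ts\ge0\quad\text{and}\quad(w-\kappa)'\nabla_\kappa s\le0$$

for all vertices $v$ of $T$ and $w$ of $\mathcal K$. Thus $T_0(s)$ is defined by finitely many weak inequalities in elements of $\mathcal R$. Those active at the lexicographically first saddle point stay active on $M$ by (A.1), and the others stay slack. Hence $M\subset T_0(s)$, and the lexicographic argument applies unchanged.

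Lemma 2.1 and all of Lemma 2.2 up to and including (2.1) therefore hold on $\mathcal C$.

**Step 2.** It remains to replace (A.3). Let $(p,q)$ and $(p',q')$ be the marginals of $\pi_s$ and $\pi_{s'}$. Write $s(p,q)$ for the integral of $s$ against $p\otimes q$, and let $h=s'-s$.

The saddle points of a function form a product set. Hence $s(p,q)$ is the saddle value of $s$, and

$$s(p,q')\le s(p,q)\le s(p',q),\qquad s'(p',q)\le s'(p',q')\le s'(p,q').$$

These inequalities give

$$h(p',q)-h(p',q')\le s(p',q')-s(p,q)\le h(p,q')-h(p',q').$$

Both outer terms are at most $2\|h\|$ in absolute value. Each has the form $\pi_s\phi-\pi_{s'}\phi$, with $\phi=h(p',\cdot)$ or $\phi=h(\cdot,q')$. These functions are holomorphic on the product domain and have norm at most $\|h\|$. If $s'$ is in the class of $s$ and $\|h\|<\rho(s)$, then (2.1) bounds both terms by $2\|h\|^2/\rho(s)$.

Thus (A.4) holds for the conditional bias of the new moment function. Weak continuity of $\pi_s$ implies weak continuity of the product of its marginals. Steps 2–4 of the proof of Theorem 3.1 now apply. □

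## References

Aizenberg, L. and Yuzhakov, A. (1983). *Integral Representations and Residues in Multidimensional Complex Analysis*. American Mathematical Society.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117.

Griffiths, P. and Harris, J. (1978). *Principles of Algebraic Geometry*. Wiley.

Hirano, K. and Porter, J. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*, 80:1769–1790.

Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Kahan, W. (1972). Conserving confluence curbs ill-condition. Technical report, University of California, Berkeley.

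Khandamiryan, G. and Semenova, V. (2026). Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359.

Levis, A., Bonvini, M., Zeng, Z., Keele, L., and Kennedy, E. H. (2025). Covariate-assisted bounds on causal effects with instrumental variables. *Journal of the Royal Statistical Society, Series B*.

Luedtke, A. and van der Laan, M. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44:713–742.

Makarov, G. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and its Applications*, 26:803–806.

Semenova, V. (2023). Adaptive estimation of intersection bounds: a classification approach. arXiv:2303.00982, version of March 2023.

Semenova, V. (2024). Aggregated intersection bounds and aggregated minimax values. arXiv:2303.00982, version of June 2024.

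Semenova, V., Khandamiryan, G., and Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

Shi, C., Lu, W., and Song, R. (2020). Breaking the curse of nonregularity with subagging: inference of the mean outcome under optimal treatment regimes. *Journal of Machine Learning Research*, 21.

Whitehouse, J., Chen, Q., Austern, M., and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094.

Zeng, Z. (2005). Computing multiple roots of inexact polynomials. *Mathematics of Computation*, 74:869–903.

Zeng, Z. (2009). Regularization and matrix computation in numerical polynomial algebra. In *Approximate Commutative Algebra*. Springer.
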